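# A Short Proof of the Global Convergence Rate of Gradient Flow for Asymmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Ye and Du's convergence theorem for randomly initialized gradient flow on $\frac12\|\Sigma-UV^\top\|_F^2$, where $\Sigma$ is an invertible $d\times d$ matrix. The key observation is that the only term that can increase $\|U-V\|_F^2$ is a conserved quantity. This bounds $U-V$ for all time, and two more scalar inequalities finish the proof. The trajectory is not divided into stages, and no bootstrap is needed. The argument also allows an initial variance that does not depend on the condition number.

## 1. Introduction

We revisit gradient flow for the asymmetric matrix factorization problem

$$\min_{U,V\in\mathbb R^{d\times d}} f(U,V):=\frac12\|\Sigma-UV^\top\|_F^2,$$

where $\Sigma$ has singular values $\sigma_1\ge\dots\ge\sigma_d>0$ and condition number $\kappa=\sigma_1/\sigma_d$. A small random initialization lies next to the saddle point at the origin. To obtain a rate, one must show that both factors quickly grow in every direction.

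Du, Hu and Lee [2] used the conservation of $U^\top U-V^\top V$ (see also [1]) to prove convergence without a rate. Ye and Du [7] obtained a rate through a three-stage analysis, which begins by coupling the flow to a symmetric trajectory. Their later paper [8] covers gradient descent and low-rank targets. Specialized to the present setting, it is the simplest earlier proof that we know. It avoids the coupling, but has two stages, each with a simultaneous induction on several bounds. Jiang, Chen and Ding [3] extend that method to overparametrized factors, using three phases.

A second line of work extracts rates directly from conservation laws. Tarmoun et al. [6] substitute the conserved matrix into the dynamics and obtain Riccati equations for structured initializations. Min et al. [4] and Zhang and Peyré [9] prove exponential convergence under spectral conditions on the starting point. Near the origin and for $d\ge 2$, however, the global exponents in [4, 9] are at most proportional to the squared size of the initialization. They do not give the rate of order $\sigma_d$ required here.

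We reprove the main theorem of [7], with explicit constants and failure probability.

**Theorem 1** *Let $d\ge2$. Fix any constant $m\ge1$, and set $\delta=10m$ and $\delta'=33m$. Let the entries of $U_0$ and $V_0$ be independent centered Gaussians of variance $\sigma_de^{-\delta\kappa\ln(\kappa d)}$. With probability at least $1-2(\kappa d)^{-m\kappa}$, gradient flow converges to a global minimizer, and for every $\epsilon\in(0,1]$,*

$$f(U(t),V(t))\le\epsilon\sigma_1^2\qquad\text{for all } t\ge\delta'\left(\frac{\kappa}{\sigma_d}\ln(\kappa d)+\frac{\ln\frac1\epsilon}{\sigma_d}\right).$$

This gives the bound $\epsilon\|\Sigma\|^2$ of [7] in both the operator and the Frobenius norm. The assumption $d\ge2$ only removes the degenerate case $\ln(\kappa d)=0$. Theorem 1 is a special case of the following statement, which holds for every $d$.

**Theorem 2** *Let $N\ge\max\{d,2\}$ be real, and let the entries of $U_0$ and $V_0$ be independent centered Gaussians of variance $\sigma_dN^{-10}$. With probability at least $1-2/N$, gradient flow converges to a global minimizer and*

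$$f(U(t),V(t))\le N^{33}\sigma_1^2\,e^{-\sigma_dt}\qquad\text{for all }t\ge0.$$

Taking $N$ to be a power of $d$ removes $\kappa$ from both the variance and the time bound. By comparison, the variance is exponentially small in $\kappa$ in [7] and polynomially small in $\kappa$ in [8]. We have not optimized the powers of $N$.

## 2. Problem Setup

With the residual $R:=\Sigma-UV^\top$, gradient flow is

$$\dot U=RV,\qquad \dot V=R^\top U.\tag{1}$$

Writing $f(t)$ for $f(U(t),V(t))$, we have

$$\dot f=-\|\dot U\|_F^2-\|\dot V\|_F^2=-\|RV\|_F^2-\|R^\top U\|_F^2.\tag{2}$$

By (2) and Cauchy–Schwarz, the trajectory has length at most $\sqrt{(t-s)f(s)}$ on $[s,t]$. It therefore exists for all $t\ge0$. If $f$ decays exponentially, summing over unit intervals shows that the total length is finite, so $(U,V)$ converges to a zero of $f$. It thus suffices to bound $f(t)$.

Take a singular value decomposition $\Sigma=\Phi\Sigma'\Psi^\top$. Replacing $(\Sigma,U,V)$ by $(\Sigma',\Phi^\top U,\Psi^\top V)$ preserves the flow, the loss and the Gaussian initial law. From now on, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$.

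### 2.1. Notations

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\sigma_{\min}(X)$ for the smallest singular value, and $|x|$ for the Euclidean length of a vector. A subscript $0$ denotes the value at time zero.

## 3. Main Difficulty and Technique Overview

We take from Ye and Du [7, 8] the variables

$$A:=\frac{U+V}2,\qquad B:=\frac{U-V}2,$$

and the plan of showing that $\|B\|_F$ stays small while $\sigma_{\min}(A)$ grows logistically.

The difficulty in their proofs is a circular dependence. They control the growth of $\|B\|_F$ by the smallest eigenvalue of $P=\Sigma-AA^\top+BB^\top$. Controlling $P$ in turn requires bounds on $B$ and on both extreme singular values of $A$. These bounds are assumed together and verified on a finite time interval. A separate local analysis handles later times.

The circle disappears if the cubic terms of (1) are grouped around the matrices

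$$G:=A^\top A+B^\top B\succeq0,\qquad K:=A^\top B+B^\top A.$$

Since $U=A+B$ and $V=A-B$,

$$U^\top U=G+K,\qquad V^\top V=G-K.\tag{3}$$

**Lemma 3** *Along the flow, $K$ is constant, and*

$$\dot A=\Sigma A-AG+BK,\tag{4}$$

$$\frac{d}{dt}\|B\|_F^2=-2\langle B,\Sigma B\rangle-2\langle B,BG\rangle+\|K\|_F^2.\tag{5}$$

**Proof** By (1), both $U^\top U$ and $V^\top V$ have derivative $U^\top RV+V^\top R^\top U$. Their difference $2K$ is therefore constant, which is the conservation law of [1, 2].

By (3), the flow reads $\dot U=\Sigma V-U(G-K)$ and $\dot V=\Sigma U-V(G+K)$. Half the sum is (4), and half the difference is $\dot B=-\Sigma B-BG+AK$. Take the inner product of the latter with $2B$. Since $K$ is symmetric,

$$2\langle B,AK\rangle=2\langle A^\top B,K\rangle=\langle A^\top B+B^\top A,K\rangle=\|K\|_F^2,$$

and (5) follows. ∎

The first two terms on the right of (5) are nonpositive, and the third is fixed at initialization. Hence $B$ can be bounded first, for all time, with no information about $A(t)$. We will need neither the matrix $P$ nor an upper bound on $A(t)$.

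## 4. Warm up: symmetric case

The scalar case shows how to avoid stages. Let $d=1$, $\Sigma=\sigma$ and $U=V=a>0$. The flow is the familiar logistic equation $\dot a=(\sigma-a^2)a$ (see [5]), and (2) becomes $\dot f=-4a^2f$.

While $a$ is small, it grows quickly. Once $a$ is large, $f$ decays quickly. The ratio $f/a^4$ accounts for both effects:

$$\frac{d}{dt}\frac f{a^4}=\bigl(-4a^2-4(\sigma-a^2)\bigr)\frac f{a^4}=-4\sigma\frac f{a^4}.$$

Thus $f(t)=(a(t)/a_0)^4e^{-4\sigma t}f(0)$, where $a(t)^4\to\sigma^2$. In the general case we use the same ratio, with $a$ replaced by a logistic lower bound on $\sigma_{\min}(A)$.

## 5. Asymmetric case

Both theorems follow from one deterministic estimate.

**Proposition 4** *Suppose that $r,\alpha>0$ satisfy*

$$\|A_0\|_F^2+\|B_0\|_F^2\le r^2,\qquad\sigma_{\min}(A_0)>\alpha,\tag{6}$$

*and that $\eta:=r^3/\alpha\le\sigma_d/4$. Then for all $t\ge0$,*

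$$f(t)\le\frac{\sigma_d^2}{\alpha^4}\,e^{-4(\sigma_d-3\eta)t}f(0).$$

Apart from the correction $3\eta$, this matches the scalar asymptotics of Section 4. We first check that (6) holds with high probability. We then prove the proposition by bounding $B$, $A$ and $f$, in that order. Each bound holds on all of $[0,\infty)$.

### 5.1. Initialization

The following estimate is standard. We include its proof for completeness.

**Lemma 5** *If the entries of $U_0,V_0$ are independent $\mathcal N(0,\rho^2)$ variables, then (6) fails with probability at most*

$$\frac{d^2\rho^2}{r^2}+\frac{2d^{3/2}\alpha}{\sqrt\pi\,\rho}.$$

**Proof** Each of $A_0$ and $B_0$ has independent $\mathcal N(0,\rho^2/2)$ entries. Markov's inequality gives the first term.

Almost surely $A_0$ is invertible. Let $h_i$ be the distance from its $i$-th column to the span of the others. The $i$-th row of $A_0^{-1}$ has length $1/h_i$, so $\sigma_{\min}(A_0)^{-2}\le\sum_ih_i^{-2}$. Hence $\sigma_{\min}(A_0)\le\alpha$ forces $h_i\le\sqrt d\,\alpha$ for some $i$. Given the other columns, $h_i$ is the absolute value of an $\mathcal N(0,\rho^2/2)$ variable, so its density is at most $2/(\sqrt\pi\rho)$. A union bound gives the second term. ∎

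### 5.2. Step 1: $B$ stays small

Assume the hypotheses of Proposition 4. They imply $\alpha<r$. Since $K$ is constant, we have

$$\alpha^2<r^2<\eta\le\frac{\sigma_d}4,\qquad\|K\|_F\le2\|A_0\|_F\|B_0\|_F\le r^2.\tag{7}$$

Using $\Sigma\succeq\sigma_dI$ and $G\succeq0$ in (5),

$$\frac{d}{dt}\|B\|_F^2\le-2\sigma_d\|B\|_F^2+r^4\le-2\sigma_d\bigl(\|B\|_F^2-r^2\bigr).$$

So $e^{2\sigma_dt}(\|B\|_F^2-r^2)$ is nonincreasing. It is nonpositive at $t=0$, and therefore $\|B(t)\|_F\le r$ for all $t\ge0$.

### 5.3. Step 2: $A$ stays above a logistic curve

Let $\ell$ solve

$$\dot\ell=(\sigma_d-2\eta-\ell^2)\,\ell,\qquad\ell(0)=\alpha.\tag{8}$$

By (7), $\ell$ starts below the equilibrium $\sqrt{\sigma_d-2\eta}$, so $\alpha\le\ell(t)\le\sqrt{\sigma_d}$. We claim that $\sigma_{\min}(A(t))>\ell(t)$ for all $t\ge0$.

Otherwise there is a first time $\tau>0$ at which the two are equal. Choose unit singular vectors $u,v$ with $Av=\ell u$ and $A^\top u=\ell v$ at time $\tau$. The function $|A(t)v|-\ell(t)$ is positive for $t<\tau$ and zero at $\tau$. Its derivative at $\tau$, which is $u^\top\dot Av-\dot\ell$, is therefore nonpositive. On the other hand, (4) and Step 1 give, at time $\tau$,

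$$\begin{aligned}
u^\top\dot Av&=\ell\,u^\top\Sigma u-\ell\bigl(\ell^2+|Bv|^2\bigr)+u^\top BKv\\
&\ge(\sigma_d-\ell^2-r^2)\,\ell-r^3\\
&>(\sigma_d-2\eta-\ell^2)\,\ell=\dot\ell.
\end{aligned}$$

The strict inequality uses $r^2<\eta$ and $r^3=\eta\alpha\le\eta\ell$. This contradiction proves the claim.

### 5.4. Step 3: $f/\ell^4$ decays

By (3), (7) and Step 2, both $U^\top U$ and $V^\top V$ dominate $A^\top A-r^2I\succeq(\ell^2-\eta)I$. As $U$ and $V$ are square, the same lower bound $(\ell^2-\eta)I$ holds for $UU^\top$ and $VV^\top$. Then (2) gives a Polyak–Łojasiewicz-type inequality, as in [4, 7]:

$$\dot f\le-2(\ell^2-\eta)\|R\|_F^2=-4(\ell^2-\eta)f.$$

This holds whatever the sign of $\ell^2-\eta$. Combining it with (8),

$$\frac{d}{dt}\frac f{\ell^4}\le\bigl(-4(\ell^2-\eta)-4(\sigma_d-2\eta-\ell^2)\bigr)\frac f{\ell^4}=-4(\sigma_d-3\eta)\frac f{\ell^4}.$$

Integrating, and using $\ell(0)=\alpha$ and $\ell(t)^4\le\sigma_d^2$, proves Proposition 4. ∎

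### 5.5. Proofs of the theorems

**Proof of Theorem 2** Let $\rho^2=\sigma_dN^{-10}$, $r=N^{3/2}\rho$ and $\alpha=N^{-3}\rho$. By Lemma 5, (6) fails with probability at most $N^{-1}+\frac2{\sqrt\pi}N^{-3/2}\le2/N$. Suppose that it holds. We have

$$\eta=\sigma_dN^{-5/2}\le\frac{\sigma_d}4,\qquad4(\sigma_d-3\eta)\ge\sigma_d,\qquad\frac{\sigma_d^2}{\alpha^4}=N^{32}.$$

Moreover, $\|U_0V_0^\top\|_F\le\frac12(\|U_0\|_F^2+\|V_0\|_F^2)\le r^2\le\frac14\|\Sigma\|_F$, so $f(0)\le\|\Sigma\|_F^2\le N\sigma_1^2$. Proposition 4 now gives the stated bound. Convergence of $(U,V)$ follows as explained in Section 2. ∎

**Proof of Theorem 1** Apply Theorem 2 with $N=(\kappa d)^{m\kappa}\ge d$. The variance and the probability are those of Theorem 1. The assumption on $t$ implies $\sigma_dt\ge33\ln N+\ln\frac1\epsilon$, so $f(t)\le\epsilon\sigma_1^2$. ∎

## 6. Conclusion

The convergence theorem of Ye and Du reduces to three scalar differential inequalities. Identity (5) removes the bootstrap, and the ratio $f/\ell^4$ treats the escape from the origin and the final convergence together. Appendix A shows that the same steps handle rectangular low-rank targets.

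The proof relies on exact conservation of $K$, so it does not recover the discrete-time results of [3, 8]. One step of gradient descent changes $K$ only at second order in the step size. It would be interesting to know whether this leads to an equally short discrete proof.

## References

[1] Sanjeev Arora, Nadav Cohen, and Elad Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In *International Conference on Machine Learning*, 2018.

[2] Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *Advances in Neural Information Processing Systems*, 2018.

[3] Liwei Jiang, Yudong Chen, and Lijun Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. *arXiv:2203.02839*, 2022.

[4] Hancheng Min, Salma Tarmoun, René Vidal, and Enrique Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. *arXiv:2105.06351*, 2021.

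[5] Andrew M. Saxe, James L. McClelland, and Surya Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In *International Conference on Learning Representations*, 2014.

[6] Salma Tarmoun, Guilherme França, Benjamin D. Haeffele, and René Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. In *International Conference on Machine Learning*, pages 10153–10161, 2021.

[7] Tian Ye and Simon S. Du. Global convergence rate of gradient flow for asymmetric matrix factorization. Manuscript.

[8] Tian Ye and Simon S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. In *Advances in Neural Information Processing Systems*, 2021. *arXiv:2106.14289*.

[9] Stephen Y. Zhang and Gabriel Peyré. Global exponential convergence of two-layer linear network training. *arXiv:2610.09356*, 2026.

## Appendix A. The low-rank case

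This appendix is not needed for Theorems 1 and 2. It treats gradient flow in the setting of [8], where $\Sigma\in\mathbb R^{n_1\times n_2}$ has rank $d$, $U\in\mathbb R^{n_1\times d}$ and $V\in\mathbb R^{n_2\times d}$.

Rotate as in Section 2. Then pad $\Sigma$ with zeros to make it square, and pad the shorter factor with zero rows, which remain zero along the flow. Now $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d,0,\dots,0)$, and Lemma 3 holds with the same proof. Write $X_1$ for the first $d$ rows of a matrix $X$, and $X_2$ for the remaining rows.

**Proposition 6** *Suppose that $\|U_0\|_F^2+\|V_0\|_F^2\le r^2$, $\sigma_{\min}(A_1(0))>\alpha>0$ and $\eta:=r^3/\alpha\le\sigma_d/8$. Then for all $t\ge0$,*

$$f(t)\le\frac{\sqrt{\sigma_d}}\alpha\,e^{-(\sigma_d-4\eta)t}f(0).$$

**Proof** As before, $\alpha^2<r^2<\eta$, and now $\|K\|_F\le r^2/2$. Since $\dot U_2=-U_2V^\top V$ and $\dot V_2=-V_2U^\top U$, the Frobenius norms of $U_2$ and $V_2$ do not increase. Hence $\|A_2\|_F^2+\|B_2\|_F^2\le r^2/2$ at all times.

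*Step 1.* We have $\langle B,\Sigma B\rangle\ge\sigma_d(\|B\|_F^2-r^2/2)$, so (5) gives

$$\frac d{dt}\|B\|_F^2\le-2\sigma_d\|B\|_F^2+\sigma_dr^2+\frac{r^4}4\le-2\sigma_d\bigl(\|B\|_F^2-r^2\bigr).$$

Thus $\|B\|_F\le r$ at all times.

*Step 2.* Let $\ell$ solve (8), and repeat Section 5.3 with $A_1$ in place of $A$. At a first time of equality, $v^\top Gv=\ell^2+|A_2v|^2+|Bv|^2\le\ell^2+\frac32r^2$. The first $d$ rows of (4) then give

$$u^\top\dot A_1v\ge\Bigl(\sigma_d-\ell^2-\frac32r^2\Bigr)\ell-\frac{r^3}2>\dot\ell,$$

which is the same contradiction. Hence $\sigma_{\min}(A_1)>\ell$ at all times. Both $U_1$ and $V_1$ therefore have smallest singular value at least $s:=\max\{\ell-r,0\}$.

*Step 3.* Let $\Pi$ be the orthogonal projector onto the column space of $V$. Since $V^\top V\succeq s^2I$, we have $\|RV\|_F\ge s\|R\Pi\|_F$. The matrix $R(I-\Pi)=\Sigma(I-\Pi)$ vanishes outside its first $d$ rows, so

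$$\|U^\top R\|_F\ge\|U^\top R(I-\Pi)\|_F\ge s\|R(I-\Pi)\|_F.$$

By (2) and $\ell^2\le2s^2+2r^2$, we get $\dot f\le-2s^2f\le-(\ell^2-2\eta)f$. Together with (8), this gives $\frac d{dt}(f/\ell)\le-(\sigma_d-4\eta)f/\ell$. Integrating and using $\ell\le\sqrt{\sigma_d}$ completes the proof. ∎

For Gaussian initialization, let $N\ge\max\{n_1+n_2,3\}$ and choose $\rho,r,\alpha$ as in Section 5.5. Apply Markov's inequality to $\|U_0\|_F^2+\|V_0\|_F^2$, and the second part of the proof of Lemma 5 to $A_1(0)$. The hypotheses of Proposition 6 then hold with probability at least $1-2/N$. On that event, $f(t)\le N^8e^{-\sigma_dt/2}f(0)$ for all $t\ge0$.
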